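\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Neff}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\proofstep}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}

\title{\bf A Short Proof of the Prediction Rates of\\ Adversarial Training for Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adversarial training in a reproducing kernel Hilbert space pays for robustness with a slower prediction rate. Xie and Huo determined this rate and showed that a noise-debiased estimator recovers the minimax exponent. We give a short proof of both results under the same assumptions. Fixing the signs of the residuals at the population solution yields a quadratic lower bound for the empirical objective. The estimation error of adversarial training then follows from one application of Bernstein's inequality in a Hilbert space, with no empirical process theory. The matching lower bound follows from a deterministic inequality and Jensen's inequality. The argument also removes the factor $\log^{3/2}n$ from the upper bound and extends the lower bound to every deterministic perturbation radius.
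\end{abstract}

\section{Introduction}

Adversarial training fits a predictor to the worst perturbation of each observation. Consider the model $Y=f^*(X)+\varepsilon$, with $f^*$ in a reproducing kernel Hilbert space (RKHS) $\Hk$. When the kernel features are perturbed within radius $\delta$, the method minimizes
\begin{equation}\label{eq:at}
\frac1n\sum_{i=1}^n\bigl(|Y_i-f(X_i)|+\delta\norm{f}_{\Hk}\bigr)^2
\end{equation}
over $f\in\Hk$ \citep{ribeiro2025}. The cross term of the square contains the penalty $2\delta\,\E|\varepsilon|\,\norm{f}_{\Hk}$, which \citet{xie2026} named the noise premium.

Their main result is that this penalty gives \eqref{eq:at} a sharp prediction rate that is slower than the minimax rate. The result consists of an approximation bound, an estimation bound and a matching lower bound (their Theorems~3.1, 3.3 and~3.5). We prove all three at full strength, each by a shorter route.

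For the approximation error, the original proof derives a first-order equation, treats the zero solution separately, and applies resolvent and interpolation estimates at an implicitly defined ridge parameter. We compare the objective with its value at $f^*$ and split the spectrum once.

For the estimation error, the original proof first bounds the norm of the estimator using scalar, vector and operator Bernstein inequalities. It then introduces a rank-one modification of the kernel operator, and controls a localized empirical process by truncation, symmetrization, vector contraction and the Talagrand--Bousquet inequality. Two observations remove these steps. First, only a lower bound on the empirical objective is needed, and fixing the residual signs provides a quadratic one. Its randomness is the sample mean of a single vector. Second, although the norm has no curvature in the radial direction, population optimality forces the squared loss to supply curvature of order $\delta$ there. The ordinary ridge norm therefore suffices.

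For the lower bound, the original proof combines Chernoff, Hoeffding and Paley--Zygmund inequalities over a band of coordinates. We bound the error below by an explicit statistic, for every sample, and take its expectation.

The two lemmas behind the estimation bound also give the companion rates for noise-debiased training (their Theorems~4.1 and~4.2 and Corollary~4.3), so we include these as well.

\subsection{Related work}

The closest work is \citet{xie2026}, and we know of no other proof of its rates. From it we take the statements, the error decomposition, the initial comparison with $f^*$, and the use of the norm's curvature in nonradial directions. Our lower bound uses its diagonal kernel, its two regression functions and its coordinate equation, with a simpler noise law. Its analysis of the debiased estimator compares empirical and population signs through monotonicity of subgradients, and is the nearest precursor of our Lemma~\ref{lem:basic}.

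In-sample bounds for adversarial regression, based on a comparison with the true parameter, appear in \citet{ribeiro2023}, \citet{xie2024}, \citet{ribeiro2025} and \citet{stefansson2026}. The first of these also contains the linear case of the criterion for a zero solution.

Several general devices below are standard. Spectral splitting is used to verify variational source conditions in inverse problems \citep{hohage2017}. Bounding a convex regularized estimator through one subgradient at the population solution is familiar for support vector machines \citep[Chapter~5]{steinwart2008}. Localization by convexity, which \citet{xie2026} also use, can be found in \citet{hjort1993}. The concentration lemma follows the method of \citet{caponnetto2007}.

\subsection{Notation}

From now on, $\norm{\cdot}$ and $\inner{\cdot}{\cdot}$ refer to $\Hk$ unless another space is indicated. The $L^2(\mu)$ norm is $\norm{\cdot}_\mu$, where $\mu$ is the law of $X$, and
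\[
\norm{h}_{\mu,\lambda}^2=\norm{h}_\mu^2+\lambda\norm{h}^2 .
\]
The average over the i.i.d.\ sample $(X_i,Y_i)_{i=1}^n$ is $\E_n$. In expressions involving random variables, $h$ abbreviates $h(X)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $n$, $\delta$, the confidence level $\eta$, or the source element $g$.

Section~\ref{sec:problem} fixes the setting. Sections~\ref{sec:rate} and~\ref{sec:nd} state the results under the same numbers as in \citet{xie2026}. The Appendix contains the proofs.

\section{Problem Formulation}\label{sec:problem}

\subsection{Kernel setup and assumptions}

Let $k$ be a measurable kernel with $\sup_xk(x,x)\le1$ and separable RKHS $\Hk$, and put $k_x=k(x,\cdot)$. The operator $Th=\E[h(X)k_X]$ on $\Hk$ is positive, has trace at most one, and satisfies $\inner{Th}{h}=\norm{h}_\mu^2$. Its positive eigenvalues are $\sigma_1\ge\sigma_2\ge\cdots$, and its effective dimension is $\Neff(\lambda)=\operatorname{Tr}((T+\lambda)^{-1}T)\le1/\lambda$. The following assumptions are those of \citet{xie2026}.

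\begin{assumption}[Model]\label{ass:model}
$Y=f^*(X)+\varepsilon$, with $\varepsilon$ centered, square integrable and independent of $X$.
\end{assumption}

\begin{assumption}[Absolute risk]\label{ass:noise}
There is $\kappa>0$ with $0\le\E|\varepsilon-t|-\E|\varepsilon|\le\kappa t^2$ for all $t\in\R$.
\end{assumption}

\begin{assumption}[Moments]\label{ass:tail}
There is $\sigma>0$ with $\E|\varepsilon|^p\le\frac{p!}2\sigma^p$ for all integers $p\ge2$.
\end{assumption}

\begin{assumption}[Source condition]\label{ass:source}
$f^*=T^\alpha g$, where $0<\alpha\le1$, $R>0$ and $\norm{g}\le R$.
\end{assumption}

\begin{assumption}[Eigenvalues]\label{ass:decay}
There are $\beta>1$ and $c_\beta,C_\beta>0$ with $c_\beta j^{-\beta}\le\sigma_j\le C_\beta j^{-\beta}$ for all $j$.
\end{assumption}

Write $m=\E|\varepsilon|$ and $M(f)=\E|Y-f(X)|$. Conditioning on $X$ in Assumption~\ref{ass:noise} gives
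\begin{equation}\label{eq:M}
m\le M(f)\le m+\kappa\norm{f-f^*}_\mu^2 .
\end{equation}
We have $1/(4\kappa)\le m\le\sigma$; for the first inequality, take $t=1/(2\kappa)$ in $|t|\le\E|\varepsilon-t|\le m+\kappa t^2$. Assumption~\ref{ass:source} gives $\norm{f^*}\le R$. Assumption~\ref{ass:decay} gives $\Neff(\lambda)\le\sum_j\min\{1,\sigma_j/\lambda\}\lesssim\lambda^{-1/\beta}$ for $\lambda\le1$.

\subsection{Adversarial training in an RKHS}

On the cone $\Cone=\{(f,r)\in\Hk\times\R:\norm{f}\le r\}$, define
\begin{equation}\label{eq:L}
L(f,r)=\E\bigl(|Y-f(X)|+\delta r\bigr)^2
=\E\varepsilon^2+\norm{f-f^*}_\mu^2+2\delta rM(f)+\delta^2r^2,
\end{equation}
and let $L_n(f,r)=\E_n(|Y-f(X)|+\delta r)^2$. Both functions are convex and increase with $r$. We write $\widehat f_\delta$ for any minimizer of $L_n(f,\norm f)$, which is \eqref{eq:at}, and $f_\delta^*$ for a minimizer of $L(f,\norm f)$. These two objectives are convex, continuous and coercive, so minimizers exist.

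\section{Prediction Error Rate}\label{sec:rate}

We bound $f_\delta^*-f^*$ and $\widehat f_\delta-f_\delta^*$ in turn, and then show that the resulting rate is sharp.

\begin{theorem}[Approximation error]\label{thm:approx}
Under Assumptions~\ref{ass:model}, \ref{ass:noise} and~\ref{ass:source}, for $0<\delta\le1$, every population minimizer satisfies
\[
\norm{f_\delta^*-f^*}_\mu\le(2m+3R)\,\delta^{\frac{\alpha+1/2}{\alpha+1}} .
\]
\end{theorem}

\begin{remark}[Role of the noise condition]
The proof uses only the left inequality in \eqref{eq:M}. The original restriction $\delta\le1/(8\kappa R)$ is therefore unnecessary.
\end{remark}

\begin{theorem}[Estimation error]\label{thm:est}
Under Assumptions~\ref{ass:model}--\ref{ass:source}, there are $c,C>0$, depending only on $R,\sigma,\kappa$, with the following property. If $0<\eta<1$, $0<\delta\le c$ and $n\delta\ge C(\Neff(\delta)+1)\log(2/\eta)$, then with probability at least $1-\eta$ every empirical minimizer satisfies
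\[
\norm{\widehat f_\delta-f_\delta^*}_\mu^2+\delta\norm{\widehat f_\delta-f_\delta^*}^2
\le C\,\frac{(\Neff(\delta)+1)\log(2/\eta)}{n}.
\]
\end{theorem}

The original theorem has $\log(2n/\eta)$ in the hypothesis and $\log^3(2n/\eta)$ in the conclusion, and it also assumes $n\ge C\log^2(2/\eta)$. It is thus contained in Theorem~\ref{thm:est}. The triangle inequality gives the next statement.

\begin{corollary}[Prediction error]\label{cor:pred}
Under the conditions of Theorem~\ref{thm:est}, with probability at least $1-\eta$,
\[
\norm{\widehat f_\delta-f^*}_\mu\lesssim
\delta^{\frac{\alpha+1/2}{\alpha+1}}+\sqrt{\frac{(\Neff(\delta)+1)\log(2/\eta)}{n}},
\]
with a constant depending only on $R,\sigma,\kappa$.
\end{corollary}

Under Assumption~\ref{ass:decay}, take
\begin{equation}\label{eq:balance}
\delta_n\asymp n^{-\frac{\beta(\alpha+1)}{\beta(2\alpha+1)+\alpha+1}},
\qquad
\psi_n=n^{-\frac{\beta(2\alpha+1)}{\beta(2\alpha+1)+\alpha+1}} .
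\end{equation}
Then $\delta_n^{(2\alpha+1)/(\alpha+1)}\asymp\delta_n^{-1/\beta}/n\asymp\psi_n=o(\delta_n)$. For fixed $\eta$ and large $n$, the corollary therefore applies and bounds the squared error by a multiple of $\psi_n\log(2/\eta)$. For $\alpha\le1/2$, the minimax squared error has the smaller order $n^{-\beta(2\alpha+1)/(\beta(2\alpha+1)+1)}$ \citep{caponnetto2007}. The gap cannot be closed.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $0<\alpha\le1$, $\beta>1$ and $R>0$. There are a kernel, a design law and a bounded noise law satisfying Assumptions~\ref{ass:model}--\ref{ass:tail} and~\ref{ass:decay} such that, with $f^*=T^\alpha g$,
\begin{align}
\sup_{\norm g\le R}\norm{f_\delta^*-f^*}_\mu^2&\gtrsim\delta^{\frac{2\alpha+1}{\alpha+1}}
&&\text{for all small }\delta>0,\label{eq:lowpop}\\
\sup_{\norm g\le R}\E\norm{\widehat f_\delta-f^*}_\mu^2&\gtrsim\frac{(\delta+1/n)^{-1/\beta}}{n}
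&&\text{whenever }\delta+1/n\text{ is small}.\label{eq:lowemp}
\end{align}
In particular, along any sequence $\delta_n$ as in \eqref{eq:balance}, the left side of \eqref{eq:lowemp} is $\gtrsim\psi_n$ for large $n$.
\end{theorem}

Since Theorem~\ref{thm:est} loses no logarithm, the same lower bound holds at all other radii.

\begin{corollary}[Arbitrary radius]\label{cor:all}
In the model of Theorem~\ref{thm:lower}, for large $n$,
\[
\inf_{\delta>0}\ \sup_{\norm g\le R}\E\norm{\widehat f_\delta-f^*}_\mu^2\gtrsim\psi_n .
\]
\end{corollary}

\section{Noise-Debiased Adversarial Training}\label{sec:nd}

The debiased method of \citet{xie2026} subtracts the noise premium. Its population solution $\widetilde f_\delta^*$ minimizes $L(f,\norm f)-2\delta m\norm f$, or equivalently
\begin{equation}\label{eq:nd}
\norm{f-f^*}_\mu^2+\delta^2\norm f^2+2\delta\norm f\,(M(f)-m).
\end{equation}

\subsection{Approximation error}

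\begin{theorem}[Debiased approximation error]\label{thm:ndapprox}
Under Assumptions~\ref{ass:model}, \ref{ass:noise} and~\ref{ass:source}, for $0<\delta\le\min\{1,1/(8\kappa R)\}$, every minimizer of \eqref{eq:nd} satisfies
\[
\norm{\widetilde f_\delta^*-f^*}_\mu\le\tfrac32R\,\delta^{\min\{2\alpha+1,2\}} .
\]
\end{theorem}

\subsection{Two-stage estimator and prediction error}

Given an estimate $\widetilde m$ of $m$, let $(\widetilde f_\delta,\widetilde r_\delta)$ minimize $L_n(f,r)-2\delta\widetilde mr$ over the pairs in $\Cone$ with $f\in\operatorname{span}\{k_{X_1},\dots,k_{X_n}\}$. Projection onto this span preserves fitted values and does not increase norms. Hence the pair is also a minimizer over all of $\Cone$.

\begin{theorem}[Debiased estimation and prediction errors]\label{thm:ndest}
Under Assumptions~\ref{ass:model}--\ref{ass:source}, there are $c,C>0$, depending only on $R,\sigma,\kappa$, with the following property. If $0<\eta<1$, $0<\delta\le c$, $\delta^2\le\norm{T}_{\rm op}$ and $n\delta^2\ge C\log(2/(\eta\delta^2))$, then with probability at least $1-\eta$, for every $\widetilde m$ and every minimizing pair,
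\[
\norm{\widetilde f_\delta-\widetilde f_\delta^*}_\mu
\le C\sqrt{\frac{\Neff(\delta^2)\log(2/\eta)}{n}}+4|\widetilde m-m| .
\]
Adding $\frac32R\,\delta^{\min\{2\alpha+1,2\}}$ to the right side bounds $\norm{\widetilde f_\delta-f^*}_\mu$.
\end{theorem}

The two-stage procedure uses two further independent samples. On the first, of size $N_a$, it computes the minimizer $\widehat f^{\rm KRR}$ of $\E_{N_a}(Y-f(X))^2+\lambda_a\norm f^2$. On the second, of size $N_e$, it sets $\widetilde m=\E_{N_e}|Y-\widehat f^{\rm KRR}(X)|$.

\begin{corollary}[Two-stage rate]\label{cor:two}
Let Assumptions~\ref{ass:model}--\ref{ass:decay} hold with $\theta:=\alpha+1/2\le1$. Take $q>0$, $N_a\asymp N_e\asymp n$, $\lambda_a=N_a^{-\beta/(2\beta\theta+1)}$ and $\delta^2=n^{-\beta/(2\beta\theta+1)}$. For large $n$, with probability at least $1-3n^{-q}$, every minimizing pair satisfies
\[
\norm{\widetilde f_\delta-f^*}_\mu\lesssim n^{-\frac{\beta\theta}{2\beta\theta+1}}\sqrt{\log n}.
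\]
The constant depends only on $q$, the parameters of the assumptions, and the constants in $N_a\asymp N_e\asymp n$.
\end{corollary}

\section{Discussion}

One inequality accounts for both estimation bounds. In Lemma~\ref{lem:basic}, the population problem charges a price $\gamma$ per unit of RKHS norm. With the noise premium, $\gamma\ge\delta m$, and the estimator fluctuates like ridge regression at level $\delta$. After debiasing, the guarantee is only $\gamma\ge\delta^2\norm{\widetilde f_\delta^*}$, and the level becomes $\delta^2$. Corollary~\ref{cor:all} shows that tuning a deterministic radius cannot replace debiasing. It does not address radii selected from the data.

\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\setcounter{section}{0}
\numberwithin{equation}{section}

\section{Proofs of Main Results}

No result of \citet{xie2026} is used. Beyond elementary Hilbert space theory and probability, the proofs for Section~\ref{sec:rate} rely on two classical theorems.

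\medskip\noindent\emph{Minimax theorem} \citep{sion1958}. Let $S$ and $\Cone$ be nonempty convex subsets of topological vector spaces, with $S$ compact. If $G:S\times\Cone\to\R$ is affine and continuous in each variable, then $\max_S\inf_\Cone G=\inf_\Cone\max_SG$. We need this only to assign a sign to residuals that are exactly zero.

\medskip\noindent\emph{Bernstein's inequality} \citep{pinelis1986}. Let $Z$ take values in a separable Hilbert space, with $\E\norm{Z-\E Z}^p\le\frac{p!}2vB^{p-2}$ for all integers $p\ge2$. Then, with probability at least $1-\eta$,
\begin{equation}\label{eq:bernstein}
\norm{(\E_n-\E)Z}\le\sqrt{\frac{2v\log(2/\eta)}n}+\frac{2B\log(2/\eta)}n .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:approx}: Approximation error}

\begin{proof}
Put $d=\norm{f_\delta^*-f^*}_\mu$, $r_0=\norm{f_\delta^*}$, $r^*=\norm{f^*}$ and $D=2(m+R)$. Since $L(f_\delta^*,r_0)\le L(f^*,r^*)$, equations \eqref{eq:M} and \eqref{eq:L} give $d^2\le\delta(r^*-r_0)\{2m+\delta(r^*+r_0)\}$. Hence
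\begin{equation}\label{eq:crude}
r_0\le r^*\le R,\qquad d^2\le D\delta(r^*-r_0)\le DR\delta .
\end{equation}
For $\lambda>0$, let $\Pi$ project onto the eigenspaces of $T$ with eigenvalue at least $\lambda$. Then
\[
r^*\le\norm{\Pi f_\delta^*}+\norm{\Pi(f^*-f_\delta^*)}+\norm{(I-\Pi)T^\alpha g}
\le r_0+\lambda^{-1/2}d+R\lambda^\alpha .
\]
Thus $d^2\le D\delta(\lambda^{-1/2}d+R\lambda^\alpha)$, and Young's inequality yields $d^2\le D^2\delta^2/\lambda+2DR\delta\lambda^\alpha$. At $\lambda=\delta^{1/(\alpha+1)}$, this is at most $(D+R)^2\delta^{(2\alpha+1)/(\alpha+1)}$.
\end{proof}

\subsection{Tools for the estimation proofs}

The first lemma is deterministic. Adversarial training is the case $a=\widehat a=0$, and debiased training is the case $a=m$, $\widehat a=\widetilde m$.

\begin{lemma}[Basic inequality with fixed signs]\label{lem:basic}
Let $(f_0,r_0)$, with $r_0=\norm{f_0}$, minimize $L(f,r)-2\delta ar$ over $\Cone$. Put $z=Y-f_0(X)$, $\ell=|z|+\delta r_0$ and $\gamma=\delta(\E\ell-a)$. There is a measurable function $s=s(X,Y)$, with $|s|\le1$ and $sz=|z|$, such that for every $(f,r)=(f_0+h,r_0+\rho)\in\Cone$ the quantity
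\[
G=\gamma\rho-\E[\ell sh]
\]
satisfies
\begin{equation}\label{eq:gap}
G\ge0,\qquad\gamma\norm h^2\le\gamma\rho^2+2r_0G .
\end{equation}
If also $L_n(f,r)-2\delta\widehat ar\le L_n(f_0,r_0)-2\delta\widehat ar_0$ for some $\widehat a\in\R$, then
\begin{equation}\label{eq:basic}
\E_n[h^2-2\delta\rho sh+\delta^2\rho^2]+2G
\le2(\E_n-\E)[\ell sh-\delta\rho\ell]+2\delta\rho(\widehat a-a).
\end{equation}
\end{lemma}

\begin{proof}
The functions $s$ with $|s|\le1$ and $sz=|z|$ form a convex, weakly compact subset $S$ of $L^2$. The right derivative of $t\mapsto|z-th|$ at zero is $-\sgn(z)h$ if $z\ne0$, and $|h|$ otherwise. By dominated convergence, the population objective has directional derivative $2\max_{s\in S}G$ along $(h,\rho)$, and this is nonnegative by optimality. The minimax theorem gives one $s$ for which $G\ge0$ on all of $\Cone$.

Let $w=\E[\ell sk_X]$. Taking $(f,r)=(0,0)$ and $(2f_0,2r_0)$ shows that $\inner w{f_0}=\gamma r_0$. Therefore $G=\gamma r-\inner wf$, and its nonnegativity on $\Cone$ means $\norm w\le\gamma$. Expanding the square now gives $\norm{\gamma f_0-r_0w}^2\le0$, so $\gamma f_0=r_0w$. Consequently,
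\[
\gamma\norm h^2=\gamma(\norm f^2-r_0^2)-2r_0\inner wh
\le\gamma(\rho^2+2r_0\rho)-2r_0\inner wh=\gamma\rho^2+2r_0G .
\]

Finally, $|z-h|\ge s(z-h)=|z|-sh$ and $z=s|z|$. Thus, pointwise,
\begin{equation}\label{eq:pointwise}
\begin{aligned}
(|z-h|+\delta r)^2&\ge(z-h)^2+2\delta r(|z|-sh)+\delta^2r^2\\
&=\ell^2+2\ell(\delta\rho-sh)+(h^2-2\delta\rho sh+\delta^2\rho^2).
\end{aligned}
\end{equation}
Apply $\E_n$ and use $\E[\ell(\delta\rho-sh)]=G+\delta a\rho$ to obtain \eqref{eq:basic}.
\end{proof}

Since $\ell$ and $s$ do not depend on the sample, one vector carries all the sampling error in \eqref{eq:basic}.

\begin{lemma}[Concentration of one vector]\label{lem:conc}
Under Assumptions~\ref{ass:model} and~\ref{ass:tail}, let $\ell,s$ be fixed measurable functions of $(X,Y)$ with $0\le\ell\le|\varepsilon|+3R$ and $|s|\le1$. Let $0<\lambda\le1$, $0<\eta<1$ and $n\lambda\ge\log(2/\eta)$. Put $K=\sigma+3R+2$ and
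\[
\xi=12K\sqrt{\frac{(\Neff(\lambda)+1)\log(2/\eta)}n}.
\]
With probability at least $1-\eta$, for all $h\in\Hk$,
\begin{align*}
|(\E_n-\E)\ell|&\le\xi,&
|(\E_n-\E)[\ell sh]|&\le\xi\norm h_{\mu,\lambda},\\
|(\E_n-\E)[sh]|&\le\xi\norm h_{\mu,\lambda},&
|(\E_n-\E)[h^2]|&\le\xi\norm h\,\norm h_{\mu,\lambda}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\phi=(T+\lambda)^{-1/2}k_X$, so that $\norm\phi\le\lambda^{-1/2}$ and $\E\norm\phi^2=\Neff(\lambda)$. Set
\[
Z=(\ell,\ \ell s\phi,\ s\phi,\ k_X\otimes\phi)\in\R\oplus\Hk\oplus\Hk\oplus(\Hk\otimes\Hk).
\]
We have $h(X)=\inner{k_X}h=\inner\phi{(T+\lambda)^{1/2}h}$ and $\norm{(T+\lambda)^{1/2}h}=\norm h_{\mu,\lambda}$. All four claims therefore follow from $\norm{(\E_n-\E)Z}\le\xi$.

Now $\norm Z\le(|\varepsilon|+3R+2)(1+\norm\phi)$, and the two factors are independent. Their $p$th moments are at most $\frac{p!}2K^p$, by Minkowski's inequality, and $2(\Neff(\lambda)+1)(2/\sqrt\lambda)^{p-2}$. Centering costs a factor $2^p$. Hence \eqref{eq:bernstein} applies with $v=8K^2(\Neff(\lambda)+1)$ and $B=4K/\sqrt\lambda$. Its right side is at most $\xi$ because $n\lambda\ge\log(2/\eta)$.
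\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}: Estimation error}

\textbf{Proof strategy.} For $\norm h\le1$, the left side of \eqref{eq:basic} grows quadratically in $\norm h_{\mu,\delta}$, while every sampling error grows linearly. Convexity then removes the restriction on $\norm h$.

\begin{proof}
Let $\delta\le1$. Use Lemma~\ref{lem:basic} with $a=\widehat a=0$, $f_0=f_\delta^*$ and $r=\norm{f_0+h}$. Then $\gamma\ge\delta m$, $r_0\le R$ and $|\rho|\le\norm h$.

\proofstep{Step 1: population curvature.}
Since $\ell s=z+\delta r_0s$ and $\E[\varepsilon h]=0$, \eqref{eq:crude} gives
\[
|\E[\ell sh]|\le\bigl(\norm{f_0-f^*}_\mu+\delta R\bigr)\norm h_\mu\le K_1\sqrt\delta\,\norm h_\mu,
\qquad K_1=\sqrt{DR}+R .
\]
Substitute $\gamma\rho^2=\rho G+\rho\,\E[\ell sh]$ in \eqref{eq:gap}. For $\norm h\le1$, we obtain
\[
m\delta\norm h^2\le(2R+1)G+K_1\sqrt\delta\,\norm h\,\norm h_\mu
\le(2R+1)G+\frac m2\delta\norm h^2+\frac{K_1^2}{2m}\norm h_\mu^2 .
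\]
Recall that $G\ge0$ and $1/(4\kappa)\le m\le\sigma$. Thus, for some $c\in(0,1]$ depending only on $R,\sigma,\kappa$,
\begin{equation}\label{eq:curv}
\tfrac12\norm h_\mu^2+2G\ge2c\norm h_{\mu,\delta}^2\qquad\text{whenever }\norm h\le1 .
\end{equation}

\proofstep{Step 2: empirical comparison.}
Let $\delta\le c$ and take $C>(60K/c)^2$. As $\ell\le|\varepsilon|+3R$, we may work on the event of Lemma~\ref{lem:conc} with $\lambda=\delta$. Put
\[
h=\frac{\widehat f_\delta-f_0}{\max\{1,\norm{\widehat f_\delta-f_0}\}} .
\]
By convexity, \eqref{eq:at} is no larger at $f_0+h$ than at $f_0$, so \eqref{eq:basic} holds. The integrand on its left is at least $\frac12h^2-\delta^2\rho^2$, and $\delta^2\rho^2\le\delta\norm h_{\mu,\delta}^2$. With \eqref{eq:curv}, this gives
\[
(2c-\delta)\norm h_{\mu,\delta}^2
\le(\E_n-\E)\bigl[2\ell sh-2\delta\rho\ell-\tfrac12h^2\bigr]
\le5\xi\norm h_{\mu,\delta}.
\]
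Hence $\norm h_{\mu,\delta}\le5\xi/c$, which is less than $\sqrt\delta$ by the sample-size condition. It follows that $\norm h<1$, so $h=\widehat f_\delta-f_0$. The bound $\norm h_{\mu,\delta}\le5\xi/c$ is then the assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}: Lower bounds}

\begin{proof}
Let $\mathbb P(X=j)=p_j\propto j^{-\beta}$ for $j\ge1$, and let $k(j,j')=\mathbf 1\{j=j'\}$. Then $\Hk=\ell^2$ and $Te_j=p_je_j$ for the standard basis. Let $\varepsilon$ be an independent uniform sign. Since $\E|\varepsilon-t|=\max\{1,|t|\}\le1+t^2/4$, the noise assumptions hold with $m=\sigma=1$ and $\kappa=1/4$.

\proofstep{Step 1: population bound.}
Inequality \eqref{eq:pointwise} does not require $f_0$ to be optimal, and its last bracket is nonnegative. With $f_0=0$ and $s=\sgn Y$, it gives
\[
(|Y-f(X)|+\delta\norm f)^2\ge Y^2+2\bigl(\delta\norm f\,|Y|-Yf(X)\bigr).
\]
Therefore
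\begin{equation}\label{eq:collapse}
\norm{\E[Yk_X]}<\delta\,\E|Y|\ \Longrightarrow\ f_\delta^*=0,
\qquad
\norm{\E_n[Yk_X]}<\delta\,\E_n|Y|\ \Longrightarrow\ \widehat f_\delta=0 .
\end{equation}
Take $g=Re_j$, where $j$ is the first index with $Rp_j^{\alpha+1}<\delta$. Since $\E[Yk_X]=Tf^*$ and $\E|Y|\ge1$, we get $f_\delta^*=0$, so the squared error is $R^2p_j^{2\alpha+1}$. For small $\delta$ we have $j\ge2$ and $p_j\ge2^{-\beta}p_{j-1}\ge2^{-\beta}(\delta/R)^{1/(\alpha+1)}$. This proves \eqref{eq:lowpop}.

\proofstep{Step 2: an inequality for every sample.}
Let $\delta\le1$ and take $f^*=be_1$ with $b=\min\{1,Rp_1^\alpha\}$, which satisfies the source condition. Put $\lambda=4\delta/b$ and
\[
N_j=\#\{i:X_i=j\},\qquad S_j=\sum_{i:X_i=j}\varepsilon_i,\qquad
V=\sum_{j\ge2}\frac{p_jS_j^2}{(N_j+n\lambda)^2}\le1 .
\]
We claim that every empirical minimizer $f$ satisfies
\begin{equation}\label{eq:V}
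\norm{f-f^*}_\mu^2\ge\tfrac14p_1b^2\,V .
\end{equation}
Let $r=\norm f$. If $r\le b/2$, the first coordinate alone contributes at least $p_1b^2/4$. If $r>b/2$, it suffices to show that $|f(j)|\ge|S_j|/(N_j+n\lambda)$ for each $j\ge2$.

This is clear when $|f(j)|\ge1$. Otherwise the observations at $j$ have absolute residual $1-\varepsilon_if(j)>0$, so \eqref{eq:at} is differentiable in $f(j)$. Setting the derivative to zero gives
\[
\bigl(N_j+n\delta\bar\ell/r\bigr)f(j)=(1+\delta r)S_j,
\qquad\bar\ell=\E_n|Y-f(X)|+\delta r .
\]
By Jensen's inequality and optimality, $\bar\ell^{\,2}\le L_n(f,r)\le L_n(f^*,b)=(1+\delta b)^2\le4$. Hence $\delta\bar\ell/r\le\lambda$, and \eqref{eq:V} follows.

\proofstep{Step 3: expectation.}
Given the design, $S_j^2$ has mean $N_j$. Exchangeability of the $X_i$ and Jensen's inequality yield
\[
\E\frac{N_j}{(N_j+n\lambda)^2}
=np_j\,\E\bigl[(N_j+n\lambda)^{-2}\mid X_1=j\bigr]
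\ge\frac{np_j}{(1+np_j+n\lambda)^2}.
\]
Each $j\ge2$ with $p_j\ge\lambda+1/n$ thus contributes at least $1/(4n)$ to $\E V$. When $\delta+1/n$ is small, the number of such indices is $\gtrsim(\delta+1/n)^{-1/\beta}$. This proves \eqref{eq:lowemp}. The last assertion follows from $n\delta_n\to\infty$ and $\delta_n^{-1/\beta}/n\asymp\psi_n$.
\end{proof}

This completes the proof of the sharp rate of \citet{xie2026}. The remaining subsections treat the extension to all radii and the debiased estimator.

\subsection{Proof of Corollary~\ref{cor:all}: Arbitrary radius}

\begin{proof}
Fix $\delta_n$ as in \eqref{eq:balance}, and fix $c'\in(0,c]$ so small that Step~1 above applies to all $\delta\le c'$. For $A\ge1$ and $A\delta_n\le\delta\le c'$, take $g$ from that step. Theorem~\ref{thm:est} applies with $\eta=1/2$ for large $n$. With probability at least $1/2$, it gives
\[
\norm{\widehat f_\delta-f^*}_\mu\ge\norm{f_\delta^*-f^*}_\mu-\norm{\widehat f_\delta-f_\delta^*}_\mu
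\ge\Bigl(c_1A^{\frac{\alpha+1/2}{\alpha+1}}-C_1\Bigr)\sqrt{\psi_n},
\]
where $c_1,C_1>0$ do not depend on $A$. Fix $A$ so that the bracket is positive. For $\delta\le A\delta_n$, use \eqref{eq:lowemp}. For $\delta\ge c'$, use the fixed nonzero $f^*$ that Step~1 assigns to the radius $c'$. By the law of large numbers and \eqref{eq:collapse}, with probability tending to one, $\widehat f_\delta=0$ for all $\delta\ge c'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ndapprox}: Debiased approximation error}

\begin{proof}
Let $\lambda=\delta^2$, and let $Q(f)$ be the sum of the first two terms of \eqref{eq:nd}. Its minimizer $u=(T+\lambda)^{-1}Tf^*$ has $\norm u\le R$. Comparing \eqref{eq:nd} at $\widetilde f_\delta^*$ and at $u$, and using \eqref{eq:M}, gives
\[
\norm{\widetilde f_\delta^*-u}_{\mu,\lambda}^2=Q(\widetilde f_\delta^*)-Q(u)
\le2\delta R\kappa\norm{u-f^*}_\mu^2\le\tfrac14\norm{u-f^*}_\mu^2 .
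\]
Let $\theta=\min\{\alpha+1/2,1\}$. For $t\in[0,1]$ we have $t^{\alpha+1/2}\lambda^{1-\theta}\le t^\theta\lambda^{1-\theta}\le t+\lambda$. Hence $\norm{u-f^*}_\mu=\norm{\lambda(T+\lambda)^{-1}T^{\alpha+1/2}g}\le R\lambda^\theta$, and the triangle inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ndest}: Debiased estimation and prediction errors}

The sample-size condition here calls for the operator Bernstein inequality, in the following form \citep[Proposition~8]{rudi2015}. There is an absolute constant $C_0$ such that, if $0<\lambda\le\norm T_{\rm op}$ and $n\lambda\ge C_0\log(2/(\eta\lambda))$, then with probability at least $1-\eta$,
\begin{equation}\label{eq:op}
|(\E_n-\E)[h^2]|\le\tfrac14\norm h_{\mu,\lambda}^2\qquad\text{for all }h\in\Hk .
\end{equation}

\begin{proof}
Take $c=\min\{1,1/(64\kappa R)\}$, $f_0=\widetilde f_\delta^*$ and $r_0=\norm{f_0}$. By \eqref{eq:M} and \eqref{eq:L}, $L(f,r)-2\delta mr$ increases with $r$, so Lemma~\ref{lem:basic} applies with $a=m$. Comparing \eqref{eq:nd} at $f_0$ and $f^*$ gives $r_0\le R$ and $\norm{f_0-f^*}_\mu\le\delta R$. Write $(\widetilde f_\delta,\widetilde r_\delta)=(f_0+h,r_0+\rho)$ and
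\[
t=\bigl(\norm h_\mu^2+\delta^2\rho^2+2G\bigr)^{1/2}.
\]
Then $\delta|\rho|\le t$ and $\norm h_{\mu,\delta^2}\le t$. If $r_0=0$, the second bound holds because $\norm h\le\rho$. Otherwise it follows from \eqref{eq:gap} and $\gamma\ge\delta^2r_0>0$.

For $u\in\Hk$, the inequality $|z-u|\ge|z|-su$ and \eqref{eq:M} give
\[
-\E[su]\le M(f_0+u)-m\le\kappa(\delta R+\norm u_\mu)^2 .
\]
Taking $u=\pm\delta Rh/\norm h_\mu$ shows that $|\E[sh]|\le4\kappa\delta R\norm h_\mu\le t/16$. This is trivial if $\norm h_\mu=0$.

Apply Lemma~\ref{lem:conc} and \eqref{eq:op} with $\lambda=\delta^2$, each at level $\eta/2$. Since $\Neff(\delta^2)\le\delta^{-2}$, a large $C$ ensures $\xi\le1/16$, and so $|\E_n[sh]|\le t/8$. Inequality \eqref{eq:basic}, with $\widehat a=\widetilde m$, now yields
\[
t^2-\tfrac14t^2-\tfrac14t^2\le4\xi t+2|\widetilde m-m|\,t .
\]
Thus $\norm h_\mu\le t\le8\xi+4|\widetilde m-m|$. This is the stated bound, because $\delta^2\le\norm T_{\rm op}$ implies $\Neff(\delta^2)\ge1/2$. Theorem~\ref{thm:ndapprox} gives the prediction bound.
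\end{proof}

\subsection{Proof of Corollary~\ref{cor:two}: Two-stage rate}

\begin{proof}
Put $\omega_n=n^{-\beta\theta/(2\beta\theta+1)}$. Both $\lambda=\lambda_a$ and $\lambda=\delta^2$ satisfy
\[
\lambda^\theta\asymp\omega_n,\qquad(\Neff(\lambda)+1)/n\lesssim\omega_n^2,\qquad n\lambda/\log n\to\infty .
\]
Pairing the ridge normal equation with $h=\widehat f^{\rm KRR}-f^*$ gives
\[
\E_{N_a}[h^2]+\lambda_a\norm h^2=\E_{N_a}[\varepsilon h]-\lambda_a\inner{f^*}h .
\]
Apply \eqref{eq:op} and Lemma~\ref{lem:conc} to this sample, each at level $n^{-q}/2$, with $\lambda=\lambda_a$, $\ell=|\varepsilon|$ and $s=\sgn\varepsilon$. We obtain $\frac34\norm h_{\mu,\lambda_a}\le\xi+R\sqrt{\lambda_a}$. As $1/2<\theta\le1$, we have $\xi=o(\sqrt{\lambda_a})$ and $\lambda_a\lesssim\omega_n$. For large $n$, therefore, $\norm h\le3R$ and $\norm h_\mu^2\lesssim\omega_n$.

Condition on $h$ and apply Lemma~\ref{lem:conc} to the second sample, at level $n^{-q}$, with $\lambda=1$, $\ell=|\varepsilon-h(X)|$ and $s=0$. Together with \eqref{eq:M}, this gives
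\[
|\widetilde m-m|\lesssim\sqrt{(\log n)/n}+\kappa\norm h_\mu^2\lesssim\omega_n\sqrt{\log n}.
\]
Theorem~\ref{thm:ndest} with $\eta=n^{-q}$ and a union bound complete the proof.
\end{proof}

\end{document}
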